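# A Short Proof of the Tight Bound for Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ weighted, self-interested agents label a shared set of points, and one classifier must be chosen for all of them. The central theorem of Meir, Procaccia and Rosenschein says that a suitably drawn random dictator is a truthful $(3-\frac2n)$-approximation for every family of classifiers, and that no truthful mechanism can guarantee more. Their tightness claim rests on a companion paper, which in turn uses Gibbard's characterization of randomized voting rules.

We give a short, elementary proof of both halves. The upper bound follows from an inequality that is checked at a single data point. For the lower bound, Gibbard's theorem and the reduction to it are replaced by one comparison of integrals, obtained by moving one agent's utility vector in the direction of another's. The two bounds coincide for every vector of weights.

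**Keywords:** Mechanism design, Classification, Random dictatorship, Approximation.

## 1 Introduction

Imagine several experts who label the same examples, knowing that each of them will have to live with the classifier trained on their answers. If the learner minimizes the total number of disagreements, an expert may profit from reporting false labels. The temptation disappears if the learner draws one expert by lot and fits only that expert's labels. This discards most of the data, yet with the right lottery its worst-case guarantee is the best that any truthful procedure can offer [13, 14]. Our aim is to explain this fact with as little machinery as possible.

### 1.1 Overview of the results

We reprove the main result of Meir, Procaccia and Rosenschein [14], stated below as Theorem 2.3. It consists of all three assertions of their Theorem 4.8, together with the matching lower bound, their Theorem 4.6, which they quote from Meir, Almagor, Michaely and Rosenschein [13]. The statements are theirs; our contribution is the proof, which uses no lemma from either paper and no theorem of social choice.

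Section 3 proves the upper bound. The original argument builds a distance on randomized labelings, expands a double sum separately for general and realizable data, and applies Jensen's inequality. We use one pointwise inequality for both cases. As this half was never long, the gain here is modest.

Section 4 proves the lower bound, and contains the main simplification. The bound applies to every mechanism that is truthful in expectation, even one that exploits the intensity of the agents' preferences. We never reduce to rankings or decompose the mechanism. The essential step is the short induction in Lemma 4.3.

### 1.2 Related work

#### 1.2.1 Strategyproof classification

The closest works are [13, 14], which introduced the mechanism studied here. The lower bound of [13] shows that a good truthful mechanism must act as a random dictator, relying on Gibbard's theorem [7]. We keep that general plan, and the idea of encoding preferences over three classifiers by blocks of points. Our final instance, in which one nearly indifferent agent opposes all the others, is modeled on Example 3.5 of [14].

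#### 1.2.2 Metric voting

Bounds of the same form arise in metric voting [1, 11]. The Smart Dictatorship rule of Gkatzelis, Halpern and Shah [8] uses essentially the lottery of [14], with plurality scores as weights. Charikar and Ramakrishnan [2], and Charikar et al. [3, Appendix C.4], analyze it in a few lines, given their characterization of worst-case metrics and Jensen's inequality. Feldman, Fiat and Golomb [6] prove a lower bound approaching 3 for truthful mechanisms that see only each agent's favorite candidate. Here the mechanism sees all the labels, and the difficulty is to show that this does not help.

#### 1.2.3 Random dictatorship with cardinal utilities

Hylland [9] proved a random dictatorship theorem for mechanisms that receive utility vectors. Later proofs are due to Dutta, Peters and Sen [4], with an erratum concerning an interchange of limits [5], and to Nandeibam [17], who constructs an additive coalitional power function. Our Lemmas 4.3 and 4.4 are special cases of this theory, which we prove directly.

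Several of our ingredients are familiar. Nearly indifferent types are used in [4], and it is standard to begin by showing that only top choices matter. Lemma 4.2 is the usual envelope formula [15, 16]. The step we have not seen elsewhere is to apply that formula to one agent along the utility vector of a second agent, so that the integrand is the second agent's own utility.

## 2 Model and Notations

### 2.1 Classification with Shared Inputs

A *classifier* is a map from an input space $\mathcal X$ to $\{+,-\}$, and a *concept class* $\mathcal C$ is a set of classifiers. The agents $I=\{1,\dots,n\}$, $n\ge2$, have publicly known weights $w_i>0$ that sum to 1.

A *dataset* $S$ consists of $k$ points $x_1,\dots,x_k$, common to all agents, and a private labeling $Y_i$ of these points for each agent $i$. The *private risk* and the *global risk* of a classifier $c$ are

$$
R_i(c)=\frac1k\,\bigl|\{\ell : c(x_\ell)\ne Y_i(x_\ell)\}\bigr|,
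\qquad
R_I(c)=\sum_{i\in I}w_iR_i(c).
$$

Let $c^*$ minimize $R_I$ over $\mathcal C$, and put $r^*=R_I(c^*)$. Let $c_i$ minimize $R_i$ over $\mathcal C$, with ties broken independently of the other agents' labels. The dataset is *individually realizable* if $R_i(c_i)=0$ for every $i$.

### 2.2 Mechanisms and the Main Theorem

A *mechanism* $\mathbf M$ maps each reported dataset to a lottery over $\mathcal C$. The risk of a lottery is its expected risk.

**Definition 2.1.** *$\mathbf M$ is a $\rho$-approximation if $R_I(\mathbf M(S))\le\rho\, r^*$ for every dataset $S$.*

**Definition 2.2.** *$\mathbf M$ is strategyproof (SP) if no agent can lower its true private risk by misreporting its labels, whatever the others report.*

---

**Mechanism 1** Convex-weight Random Dictator (**CRD**) [13, 14]

Draw agent $i$ with probability $p_i$ proportional to $w_i/(2-2w_i)$.

**return** $c_i$.

---

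Write $\alpha_{\mathbf w}$ for the normalizing constant, so that

$$
p_i\,(2-2w_i)=\alpha_{\mathbf w}\,w_i\qquad\text{for all } i\in I. \tag{1}
$$

**Theorem 2.3** ([13, 14]). *For every $n\ge2$ and every weight vector $\mathbf w$:*

- **(a)** *$\alpha_{\mathbf w}\le2-\frac2n$, with equality for equal weights.*
- **(b)** *For every concept class, **CRD** is SP and has approximation ratio at most $1+\alpha_{\mathbf w}\le3-\frac2n$.*
- **(c)** *On individually realizable datasets, its ratio is at most $1+\frac{\alpha_{\mathbf w}}2\le2-\frac1n$.*
- **(d)** *There is a class of three classifiers on which every SP mechanism has ratio at least $1+\alpha_{\mathbf w}$. For equal weights this is $3-\frac2n$.*

## 3 The Upper Bound

We first bound the difference between two global risks using the opinion of a single agent.

**Lemma 3.1.** *For any classifiers $c,c'$ and any agent $i$,*

$$
R_I(c)-R_I(c')\le R_i(c)+(1-2w_i)\,R_i(c').
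$$

*Proof.* Both sides are averages over the data points, so we may assume that there is only one point.

- If $c$ and $c'$ agree on it, the left side is $0$ and the right side is $0$ or $2-2w_i$.
- If they disagree and $i$ sides with $c'$, the left side is at most $1$, which is the right side.
- If they disagree and $i$ sides with $c$, the left side is at most $(1-w_i)-w_i$, which is the right side. □

*Proof of Theorem 2.3(a)–(c).* Since $p_i$ increases with $w_i$, we have Chebyshev's sum inequality:

$$
0\le\sum_{i<j}(p_i-p_j)(w_i-w_j)=n\sum_ip_iw_i-1.
$$

Summing (1) now gives $\alpha_{\mathbf w}=2-2\sum_ip_iw_i\le2-\frac2n$, with equality for equal weights. This is (a).

The draw does not depend on the reports. The chosen agent gets its best classifier by being truthful, and the others have no influence. Thus **CRD** is SP, even if the draw is revealed in advance.

Put $r_i=R_i(c^*)$, so that $\sum_iw_ir_i=r^*$. Apply Lemma 3.1 to $c_i$ and $c^*$, and average over the draw:

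$$
R_I(\mathbf{CRD}(S))-r^*\le\sum_ip_i\bigl[R_i(c_i)+(1-2w_i)r_i\bigr]. \tag{2}
$$

Since $R_i(c_i)\le r_i$, the bracket is at most $(2-2w_i)r_i$. By (1), the sum is then at most $\alpha_{\mathbf w}r^*$, proving (b). If $R_i(c_i)=0$, the bracket is at most $(1-w_i)r_i$, which is half the previous bound. This proves (c). ■

**Remark 1.** The appendix of [14] also allows each agent to hold a distribution over labeled points, with a common marginal on $\mathcal X$. Our proof covers that version. Draw a point from the marginal, and then draw each agent's label from its conditional distribution. The three cases of Lemma 3.1 apply to every outcome, and taking expectations gives the lemma. The rest is unchanged.

**Remark 2.** Inequality (2) holds for any lottery over dictators. For example, $p_i=w_i$ immediately gives the ratios $3-2\min_iw_i$ in general and $2-2\min_iw_i$ for individually realizable data. This is Theorem 4.4 of [14].

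## 4 The Lower Bound

The proof has three steps.

1. On a suitable concept class, a mechanism is a voting rule whose ballots are utility vectors.
2. Against agents who each value just one classifier, only an agent's favorite matters.
3. Hence the influences of the individual agents sum to 1, and an agent keeps its influence even when it is almost indifferent.

### 4.1 From Labels to Utilities

Let $\mathcal X$ be the union of three disjoint intervals, called *blocks*. Let $\mathcal C$ consist of the three classifiers that are positive on one block and negative elsewhere. From now on, $a,b,c$ denote these classifiers, and their blocks, in an arbitrary order.

Take $K$ data points from each block. Suppose that an agent labels positively a fraction $u(a)$ of the points in block $a$, and likewise for $b$ and $c$. Then classifier $a$ makes $K\bigl(1-u(a)+u(b)+u(c)\bigr)$ errors for this agent. Its risk under a lottery $q$ is therefore $\frac13L(u,q)$, where

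$$
L(u,q)=1+\|u\|_1-2\,u\cdot q. \tag{3}
$$

Thus the agent wants to maximize the expected utility $u\cdot q$.

A *type* is a vector of three nonnegative rational numbers, indexed by $\mathcal C$. It has *top $a$* if its $a$-coordinate is strictly the largest. The unit vectors $e_a,e_b,e_c$ are the *pure* types. We also write $e_a$ for the lottery that always selects $a$. Letting $K$ grow removes the grid on which the fractions lie.

**Lemma 4.1.** *Suppose that $\mathcal C$ admits an SP $\rho$-approximation with $\rho<\infty$. Then there is a map $f$ from profiles of types $\mathbf u=(u_1,\dots,u_n)$ to lotteries such that:*

- **(F1)** *$u_i\cdot f(\mathbf u)\ge u_i\cdot f(v,\mathbf u_{-i})$ for every profile $\mathbf u$, agent $i$ and type $v$.*
- **(F2)** *$f(\mathbf u)=e_a$ whenever all agents have top $a$.*
- **(F3)** *If all $u_i\in[0,1]^3$, then $\sum_iw_iL(u_i,f(\mathbf u))\le\rho\sum_iw_iL(u_i,e_a)$ for every $a$.*

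Fix such an $f$, and write $f_a$ for the probability that it assigns to $a$. Property (F1) implies the envelope formula.

**Lemma 4.2.** *Fix the types of all agents but one, and regard $f$ as a function of the remaining type. For any types $u,v$ and any positive integer $T$,*

$$
u\cdot f(u)=(u+Tv)\cdot f(u+Tv)-\int_0^Tv\cdot f(u+tv)\,dt,
$$

*where the integral is the limit of Riemann sums at equally spaced rational points.*

Both lemmas are routine, and are proved in Appendix A.

### 4.2 Only the Top Matters

**Lemma 4.3.** *Fix an agent $j$ and a classifier $a$. Suppose that the type of every other agent is pure or has top $a$. Then all reports of $j$ with top $a$ lead to the same lottery.*

*Proof.* We use induction on the number of other agents whose top is not $a$. If there are none, (F2) applies. Otherwise, take such an agent $i$, and let its type be $e_b$. Keep the remaining agents fixed, and write $f(u,z)$ for the outcome when $i$ reports $u$ and $j$ reports $z$.

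Let $v$ and $v'$ have top $a$. Choose $T$ so large that $e_b+Tv$ has top $a$. For each $z\in\{v,v'\}$, Lemma 4.2 applied to agent $i$ gives

$$
f_b(e_b,z)=(e_b+Tv)\cdot f(e_b+Tv,\,z)-\int_0^Tv\cdot f(e_b+tv,\,z)\,dt. \tag{4}
$$

By the induction hypothesis, the first term on the right is the same for $z=v$ and $z=v'$. The integrand is the utility of agent $j$ when its type is $v$ and its report is $z$. By (F1), it is at least as large for $z=v$ as for $z=v'$. Hence $f_b(e_b,v)\le f_b(e_b,v')$. Exchanging the roles of $v$ and $v'$ gives equality.

The lotteries $f(e_b,v)$ and $f(e_b,v')$ can therefore differ only by a transfer of probability between $a$ and $c$. Both $v$ and $v'$ strictly prefer $a$ to $c$. If the lotteries differed, the type receiving less of $a$ would gain by imitating the other, contrary to (F1). □

### 4.3 The Influence of a Single Agent

Say that an agent of type $e_a$ *votes for* $a$.

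**Lemma 4.4.** *Fix $b$. There are numbers $\lambda_1,\dots,\lambda_n$ with sum 1 such that $f_b=\lambda_i$ on every pure profile in which $i$ is the only agent voting for $b$.*

*Proof.* In a pure profile, let one agent change its vote from $a$ to $c$, and let $q,q'$ be the outcomes before and after. For rational $0<\epsilon<1$, Lemma 4.3 shows that this agent also obtains $q$ with the type $e_a+(1-\epsilon)e_c$, and $q'$ with the type $(1-\epsilon)e_a+e_c$. By (F1),

$$
\bigl(e_a+(1-\epsilon)e_c\bigr)\cdot(q-q')\ \ge\ 0\ \ge\ \bigl((1-\epsilon)e_a+e_c\bigr)\cdot(q-q').
$$

Letting $\epsilon\to0$ gives $q(a)+q(c)=q'(a)+q'(c)$, so $q(b)=q'(b)$. The same argument applies to any pair: *changing a vote between two classifiers does not affect the probability of the third.*

On pure profiles, then, $f_b$ depends only on the set of agents voting for $b$. By (F2), it is $0$ for the empty set. Define $\lambda_i$ as its value for $\{i\}$.

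Start with everyone voting for $c$. Let each agent $i$ in turn move its vote from $c$ to $b$, and then from $b$ to $a$. The first move leaves $f_a$ unchanged. The second leaves $f_c$ unchanged and lowers $f_b$ from $\lambda_i$ to $0$, so it raises $f_a$ by $\lambda_i$. By (F2), $f_a$ rises in total from $0$ to $1$. Hence $\sum_i\lambda_i=1$. □

*Proof of Theorem 2.3(d).* Consider an SP mechanism with finite ratio $\rho$, and take $f$ and the $\lambda_i$ as above. The $\lambda_i$ and the **CRD** probabilities $p_i$ both sum to 1, so $\lambda_i\ge p_i$ for some $i$.

Give this agent the type $\epsilon e_b$, with $0<\epsilon<1$ rational, and give everyone else the type $e_a$. By Lemma 4.3, the outcome $q$ is the same as if $i$ had voted for $b$. Thus $q(b)=\lambda_i\ge p_i$. By (3),

$$
L(\epsilon e_b,q)\ge1-\epsilon,\qquad L(e_a,q)=2-2q(a)\ge2p_i,
$$

whereas $L(\epsilon e_b,e_a)=1+\epsilon$ and $L(e_a,e_a)=0$. Now (F3) and (1) give

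$$
\rho\,w_i(1+\epsilon)\ \ge\ w_i(1-\epsilon)+2p_i(1-w_i)\ =\ w_i(1-\epsilon+\alpha_{\mathbf w}).
$$

Dividing by $w_i$ and letting $\epsilon\to0$ yields $\rho\ge1+\alpha_{\mathbf w}$. ■

## 5 Discussion

The two halves of the proof meet at Equation (1). Giving agent $i$ an influence of $\lambda_i$ forces a ratio of at least $1+\lambda_i(2-2w_i)/w_i$, and a truthful mechanism must distribute one unit of influence. The lottery of **CRD** makes these $n$ quantities equal. Table 1 compares the ingredients of the two proofs.

| Step | Proof in [13, 14] | Present proof |
|---|---|---|
| Upper bounds, (b) and (c) | A distance on labelings and two double-sum computations | One inequality at a single point |
| Normalizing constant, (a) | Jensen's inequality and a bound on $\sum_i w_i^2$ | Summing (1) and Chebyshev's sum inequality |
| Tightness, (d) | A reduction to voting and Gibbard's theorem | Equation (4) and moving votes one at a time |

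Table 1: The ingredients of Theorem 2.3.

### Implications for Facility Location

The application to metric spaces in [14] is retained. If risks are distances, the triangle inequality gives $R_j(c)\le R_j(c')+R_i(c')+R_i(c)$. Multiplying by $w_j$, summing over $j\ne i$, and adding $w_iR_i(c)$ to both sides yields Lemma 3.1. The rest of Section 3 applies as written.

### Future Work

We have not revisited the sampling results of [14], nor their conjecture that $2-\frac2n$ is optimal for individually realizable data. Our lower bound does not address that conjecture, because the path in (4) and the type $\epsilon e_b$ both use labelings that no classifier in $\mathcal C$ fits exactly. It would be interesting to find a concept class in which a similar comparison can be made using only realizable labelings.

## A Proofs of Section 4.1

*Proof of Lemma 4.1.* Let $\mathbf M$ be the given mechanism. For each $K$, fix an ordered list of $K$ points in each block. For a type $u$, put $\bar u=u/\max(1,\|u\|_\infty)$. Associate with $u$ the labeling that is positive on exactly the first $\lfloor K\bar u(a)\rfloor$ points of each block $a$. Its vector of fractions $u^K$ tends to $\bar u$ as $K\to\infty$.

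Let $f^K(\mathbf u)$ be the output of $\mathbf M$ on the labelings associated with $\mathbf u$. There are countably many profiles, and the set of lotteries is compact. A diagonal argument therefore gives a subsequence of values of $K$ along which $f^K(\mathbf u)$ converges for every $\mathbf u$. Call the limit $f(\mathbf u)$.

By (3) and strategyproofness,

$$
u_i^K\cdot f^K(\mathbf u)\ge u_i^K\cdot f^K(v,\mathbf u_{-i}).
$$

Passing to the limit gives (F1), since $u_i$ is a positive multiple of $\bar u_i$. Similarly, the approximation guarantee gives

$$
\sum_iw_iL\bigl(u_i^K,f^K(\mathbf u)\bigr)\le\rho\sum_iw_iL(u_i^K,e_a).
$$

Passing to the limit gives (F3), since $\bar u_i=u_i$ on $[0,1]^3$.

At the profile $(e_a,\dots,e_a)$ the right side of (F3) is zero, so the outcome is $e_a$. Now replace the types one at a time by arbitrary types with top $a$. At each step, the agent concerned can obtain its unique best lottery $e_a$ by keeping its previous report. By (F1), the outcome remains $e_a$. This proves (F2). □

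*Proof of Lemma 4.2.* For rational $t\in[0,T]$, put $h(t)=(u+tv)\cdot f(u+tv)$ and $g(t)=v\cdot f(u+tv)$. For $s<t$, neither of the types $u+sv$ and $u+tv$ gains by imitating the other. These two instances of (F1) read

$$
(t-s)\,g(s)\le h(t)-h(s)\le(t-s)\,g(t).
$$

Sum over a partition of $[0,T]$ into $N$ equal intervals. Then $h(T)-h(0)$ lies between the left and right Riemann sums of $g$, which differ by $\frac TN\bigl(g(T)-g(0)\bigr)$. Both sums therefore tend to $h(T)-h(0)$ as $N\to\infty$. □
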